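# Termination of Finite-Data Nondeterministic Recursive Probabilistic Programs with Boolean Return Values: Undecidability and Polynomial Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recursive probabilistic programs with demonic nondeterminism, finite data domains and return values, also known as recursive Markov decision processes. Without return values, almost-sure termination and bounded termination are decidable in polynomial time. First, we prove that both become undecidable once functions may return one Boolean. Second, we prove that with Boolean return values, almost-sure termination nevertheless forces the probability of running for more than $k$ steps to decay polynomially, uniformly over all schedulers. This fails with three return values: we give an almost-surely terminating program whose worst-case tail probability is at least $c/(\ln k)^{64}$. Finally, for any finite set of return values, bounded termination is equivalent both to exponential tail decay and to a bounded expected square root of the termination time, and it is semi-decidable.

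## 1. Introduction

*Recursive probabilistic programs.* A program with random sampling, nondeterminism and recursion defines an infinite Markov decision process (MDP) even if all its variables have finite range, because the call stack is unbounded. These finite-data programs are the recursive MDPs of Etessami and Yannakakis [2]. Return values are called *exits* there.

*Termination questions.* A program terminates *almost surely* if it terminates with probability 1 under every scheduler. It terminates *boundedly* if its expected termination time is bounded over all schedulers. Its *tail probabilities* are the worst-case probabilities of running for more than $k$ steps.

*A key aspect: Return values.* Chatterjee and Fu [1] leave return statements out of their language for simplicity. A call then has no influence on the calls pending below it, so a certificate can be summed over the stack. With return values, a scheduler can trade the time spent in a call against the value that the call returns. The best trade depends on the entire stack.

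*Previous results: Certificates.* For integer programs without return values, ranking supermartingales are sound and complete for bounded termination [1]. Supermartingales that keep fluctuating certify almost-sure termination with polynomial tail bounds [1], [5]. Proof rules for recursion appear in [6]. Complete rules for almost-sure termination appear in [7].

*Previous results: Finite data.*

- *Without nondeterminism.* Both termination questions are decidable (see [4], [8]). Brázdil, Kiefer, Kučera and Hutařová Vařeková [4] proved a dichotomy for almost-surely terminating programs with any number of return values. The tails either decay exponentially, or they lie between $c/\sqrt{k}$ and $Ck^{-\alpha}$.
- *Without return values.* Both questions are decidable in polynomial time [2], [3].
- *With both features.* Qualitative and quantitative termination problems are undecidable [2]. The reductions store the state of a probabilistic automaton in the return value, so they use many return values.

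*Important open questions.* To our knowledge, two questions remain open in the literature. First, how much information must flow from callee to caller before termination becomes undecidable? Second, does the dichotomy of [4] survive nondeterminism? In particular, is a polynomial tail bound, as in [1], a consequence of almost-sure termination itself?

*Our results.* We answer both questions for finite-data programs.

- *Undecidability.* With two return values, bounded termination is $\Sigma^0_1$-complete and almost-sure termination is $\Pi^0_1$-hard (Theorem 4).
- *Almost-sure termination.* With at most two return values, it implies polynomial tail decay (Theorem 2). With three it does not (Theorem 3).
- *Bounded termination.* With any finite number of return values, either the tails decay exponentially or even the expected square root of the termination time is unbounded (Theorem 1).

| Return values | Both termination questions | Tails under almost-sure termination |
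|---|---|---|
| 1 | polynomial time [2], [3] | $O(k^{-\alpha})$ |
| 2 | **undecidable** | $O(k^{-\alpha})$ (**Theorem 2**) |
| 3 or more | undecidable | can be $\Omega((\ln k)^{-64})$ (**Theorem 3**) |

*Technical contributions.* We summarize the stack below a call by the worth of each possible return value, as in the optimality equations of Hahn et al. [9]. Two uses of this summary are new.

For tail bounds, we extract a nontrivial supermartingale from almost-sure termination alone. With Boolean returns, the steps at which it need not fluctuate belong to a smaller program or are dominated by a program without return values.

For undecidability, we use the difference in worth between the two return values as a register that can be decremented and halved. A generating-function identity then places the program exactly at criticality. Encoding recurrences in optimal values of MDPs also underlies the Positivity-hardness results of [10].

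The appendices contain the full proofs.

## 2. Recursive Probabilistic Programs with Return Values

### 2.1. Basic Notations and Concepts

We use the following standard facts [12], [13].

- A nonnegative supermartingale converges almost surely (a.s.) and satisfies optional sampling at arbitrary stopping times.
- If a nonnegative process decreases by at least 1 in conditional expectation at every step before a stopping time $T$, then $\mathbb E(T)$ is at most its initial value.
- A sequence of adapted events a.s. occurs infinitely often if the sum of its conditional probabilities diverges (Lévy's Borel–Cantelli lemma).
- A Galton–Watson process with mean $m$ has expected total size $\sum_j m^j$. If $m>1$, it is infinite with positive probability.

### 2.2. The Syntax

As in [1], a *stack element* consists of a function name, a label and a valuation of the local variables. There are no global variables. Data domains are finite, so we treat stack elements abstractly.

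**Definition 1 (Programs).** A *program* $W$ consists of a finite set $X$ of stack elements, an initial element $x_0$, and a finite nonempty set $R$ of return values. Each $x\in X$ is one of the following:

- a *return* of a value $r\in R$;
- a *sampling* from a distribution $\pi_x$ on $X$;
- a *choice* from a nonempty set $A_x\subseteq X$;
- a *call* $(y,\kappa)$, with callee $y\in X$ and continuation $\kappa:R\to X$.

The program is *return-free* if $|R|=1$, and it has *Boolean returns* if $R=\{0,1\}$. In decision problems all probabilities are rational. ∎

We write concrete programs in pseudocode, which translates directly into this form.

### 2.3. The Semantics

A nonterminal *configuration* is a pair $(x,w)$, where $x\in X$ and $w$ is a word of continuations. Its *height* is $|w|+1$. The transitions are as follows.

- A sampling or a choice moves to $(y,w)$. Here $y$ is drawn from $\pi_x$ or selected from $A_x$, respectively.
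- A call $(y,\kappa)$ moves to $(y,\kappa w)$.
- A return of $r$ moves from $(x,\kappa w)$ to $(\kappa(r),w)$. From $(x,\varepsilon)$ it moves to an absorbing terminal configuration of height 0, and we write $\mathrm{ret}=r$.

A *scheduler* $\sigma$ resolves choices by distributions that depend on the history. As usual, private memory and private randomness add no power. We write $\mathbb P^\sigma_x$ and $\mathbb E^\sigma_x$ for runs from $(x,\varepsilon)$, and $T$ for the number of steps until termination. At time $i$, the top element is $x_i$, the height is $H_i$, and the history generates $\mathcal F_i$.

**The tree of a run.** The *subrun* of step $i<T$ consists of the steps $i,\dots,e_i-1$, where $e_i\le\infty$ is the first time after $i$ at which the height is below $H_i$.

A sampling or choice step $i$ has the single child $i+1$. A call step has the *left child* $i+1$ and, if the callee returns, the *right child* $e_{i+1}$. The steps thus form a tree with root 0, and the subrun of $i$ is the subtree at $i$.

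We use the following *restart property* throughout. For a stopping time $\tau<T$, conditionally on $\mathcal F_\tau$, the subrun of $\tau$ is distributed as a run from $x_\tau$ under some scheduler.

## 3. Termination Questions

**Definition 2.** The program is *almost-surely terminating* if $\mathbb P^\sigma_{x_0}(T<\infty)=1$ for all $\sigma$. It is *boundedly terminating* if $\sup_\sigma\mathbb E^\sigma_{x_0}(T)<\infty$. Its *tail probabilities* are $\mathrm{tail}(k)=\sup_\sigma\mathbb P^\sigma_{x_0}(T>k)$. ∎

We assume that every element can occur on top of the stack. Other elements can be found by pushdown reachability and removed, after redirecting continuation entries that are never used.

Under this assumption there is a $p>0$ such that, for every $x$ and every nondecreasing $\phi\ge0$,
$$\sup_\sigma\mathbb E^\sigma_{x_0}\phi(T)\ \ge\ p\cdot\sup_\sigma\mathbb E^\sigma_x\phi(T).\tag{1}$$
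In particular, both termination properties pass from $x_0$ to all elements.

**Lemma 1.** Suppose that $W$ terminates a.s. from every element. Then $\mathbb P^\sigma_x(T>k)\to0$ uniformly in $x$ and $\sigma$. Moreover, $\mathbb P^\sigma_x(\mathrm{ret}=r)$ attains its minimum and maximum over $\sigma$.

*Proof.* Schedulers form a compact space, namely a countable product of simplices. Finite-horizon probabilities are continuous on it, so Dini's theorem gives the first claim. Hence $\mathbb P^\sigma_x(\mathrm{ret}=r)$ is a uniform limit of continuous functions, which gives the second. ∎

## 4. Bounded Termination: Expectation and Tail Bounds

**Theorem 1.** Every program in the sense of Definition 1 satisfies exactly one of the following, for some constants $c,C>0$.

- (a) It is boundedly terminating, and $\mathrm{tail}(k)\le Ce^{-ck}$ for all $k$.
- (b) $\sup_\sigma\mathbb E^\sigma_{x_0}(\sqrt T)=\infty$, and $\sum_{j<k}\mathrm{tail}(j)\ge c\sqrt k$ for all $k$.

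*Key Proof Ideas.* Consider the worst-case expected number of steps at depth $n$ of the tree. If it is below 1 for some $n$, the tree is subcritical in blocks of depth $n$. Otherwise a weighted second-moment estimate gives (b). The pattern is familiar from sharpness results in percolation [11]. Details are in Appendix A.

**Corollary 1.** A program is boundedly terminating iff $\max_x\sup_\sigma\mathbb E^\sigma_x(H_k)<1$ for some $k$. Hence bounded termination is in $\Sigma^0_1$.

**Remark 1.** Finite data is essential: [1] shows that general ranking supermartingales allow polynomial tails. The lower bound in (b) is an averaged one, whereas the bound of [4] for programs without nondeterminism holds for each large $k$.

## 5. Almost-Sure Termination

### 5.1. Boolean Return Values

**Theorem 2.** If a program with at most two return values is almost-surely terminating, then $\mathrm{tail}(k)=O(k^{-\alpha})$. The exponent $\alpha>0$ depends only on $|X|$.

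Call $x$ *safe for $r$* if some scheduler makes the run from $x$ return $r$ with probability 1. Our first lemma holds for every finite $R$.

**Lemma 2.** Suppose that $W$ terminates a.s. from every element. Then there are functions $h_x:[0,\infty)^R\to[0,\infty)$ such that, for all $x$ and $v$:

- (H1) $\max_x h_x(0)=1$;
- (H2) $h_x(v)\ge h_x(0)+\min v$;
- (H3) $h_x(v)\ge v(r)$ if $x$ is safe for $r$;
- (H4) $h_x(v)$ is at least $\sum_y\pi_x(y)h_y(v)$ for a sampling, at least $\max_{y\in A_x}h_y(v)$ for a choice, and at least $h_y\big((h_{\kappa(r)}(v))_{r\in R}\big)$ for a call $(y,\kappa)$.

The second lemma adapts the exponential-martingale argument of [1, Theorem 5].

**Lemma 3.** Let $(M_i)$ be a nonnegative supermartingale with $M_0\le1$. Let some times be *marked*, where the event that $i$ is marked lies in $\mathcal F_i$. Fix $p,\delta>0$ and $\ell\in\mathbb N$. Suppose that, whenever $i$ is marked,
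$$\mathbb P\big(M_j\le M_i-\delta\text{ for some }i<j\le i+\ell\mid\mathcal F_i\big)\ge p .$$
Then the number $L$ of marked times satisfies $\mathbb P(L>k)\le C/\sqrt k$, where $C$ depends only on $p,\delta,\ell$.

*Key Proof Ideas for Theorem 2.* Composing the functions $h_x$ along the stack gives a supermartingale. The steps of a run fall into three classes.

1. Steps at elements with $h_x(0)=0$ form subruns of a smaller program.
2. Steps after which the supermartingale is likely to drop are counted by Lemma 3.
3. At every other step, the stack strictly prefers one return value and the current element is safe for it. These steps are dominated by a return-free program in which each call announces its result in advance.

Only the third class needs $|R|\le2$. With three values the stack can be nearly indifferent between two of them, so no single result is announced. Details are in Appendix B.

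### 5.2. Three Return Values

Consider the following program with $R=\{0,1,2\}$, started at `walk`. The value 2 acts as an exception.

```
probe(b):                            // b in {0,1}
  choose
    stop:     return 2
    descend:  prob 1/4:        r := probe(b)
              prob (1-b)/4:    r := probe(1)
              otherwise:       return 0
              if r = 2 then with prob 3/4 set r := 1
              return r

walk():
  r := probe(0)
  if r = 2 then return 2
  if r = 0 then with prob 1/2 return 0
  if walk() = 2 then return 2
  return walk()
```

**Theorem 3.** This program is almost-surely terminating, and $\mathrm{tail}(k)\ge c/(\ln k)^{64}$ for some $c>0$ and all $k\ge2$.

*Key Proof Ideas.* The number of pending calls to `walk` is a symmetric random walk unless the scheduler intervenes. The scheduler can buy an upward drift $t$ at an exception risk of order $t^2/\ln(1/t)$. This price is just too high for survival with positive probability. Details are in Appendix C.

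## 6. Undecidability with Boolean Return Values

**Theorem 4.** For programs with Boolean returns:

1. bounded termination is $\Sigma^0_1$-complete, and hardness holds even for almost-surely terminating programs;
2. almost-sure termination is $\Pi^0_1$-hard.

We reduce from the following problem.

**Lemma 4.** Given a finite set $\Sigma$, a map $\lambda:\Sigma^2\to\Sigma$, a nonempty $F\subseteq\Sigma$ and $s_0\in\Sigma\setminus F$, define
$$s_n=\lambda(s_{n-1},s_{\lfloor n/2\rfloor})\qquad(n\ge1).$$
It is $\Sigma^0_1$-hard to decide whether $s_n\in F$ for some $n$.

**The gadget.** Add two symbols $\top$ and $\diamond$. The *rules* are $(j,k)\to\lambda(j,k)$ for $j,k\in\Sigma$, together with $(\top,\top)\to\top$ and $(\diamond,\top)\to\diamond$. Put $u_{s_0}=u_\top=0$ and $u_\diamond=1/8$, and put $u_i=-1$ for every other symbol. For now, `pay(c)` only records a payment of $c$.

```
check_i():
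  choose
    stop:  pay(1 + u_i); return 0
    expand with a rule (j,k) -> i:
      prob 1/2:  return 1
      prob 1/8:  return 0
      prob 1/8:  r := check_j(); pay(1 - r); return r
      prob 1/4:  r := check_k(); return r * Bernoulli(1/2)

climb2():  prob 1/2:    r := climb2(); pay(r); return r
           prob 1/2:    return test()

climb4():  prob 1/4:    r := climb4(); pay(r); return r
           prob 3/4:    return climb2()

main():    prob 7/19:   r := climb2()
           prob 12/19:  r := climb4()
           pay(r/2); return 0
```

There are two versions of `test`.

- *Version B* chooses $i\in\Sigma\setminus F$ and returns $\mathtt{check}_i()$.
- *Version A* has two options. It may return $\mathtt{check}_\top()$. Alternatively, it may choose $i\in F$ and then return $\mathtt{check}_i()$ or $\mathtt{check}_\diamond()$, each with probability $1/2$.

**Lemma 5.** Let $V$ be the supremum of the expected total payment of `main`. If no $s_n$ lies in $F$, then $V=29/19$ in both versions. Otherwise $V<29/19$ in version B and $V>29/19$ in version A.

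Now *close* the gadget: replace `pay(c)` by "with probability $19c/29$, call `main()` and ignore its result". Since $c\le9/8$, this gives a program with Boolean returns.

**Lemma 6.** Let $m=19V/29$. The closed program is boundedly terminating iff $m<1$. It is almost-surely terminating iff $m\le1$.

Lemmas 4–6 are proved in Appendix D.

*Proof of Theorem 4.* By Lemmas 5 and 6, version B always terminates a.s., and it terminates boundedly iff some $s_n$ lies in $F$. Version A terminates a.s. iff no $s_n$ lies in $F$. Lemma 4 gives both hardness claims, and Corollary 1 gives membership in $\Sigma^0_1$. ∎

## 7. Conclusion and Future Work

For finite-data programs with recursion, probability and nondeterminism, we located two thresholds. Decidability of termination is lost at two return values. Polynomial tail decay under almost-sure termination is lost at three. Exponential tail decay under bounded termination holds for every finite number of return values.

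Our proof of Theorem 2 gives only $\alpha=2^{-O(|X|^2)}$, and we do not determine the optimal exponent. We also do not know whether the lower bound in Theorem 1(b) holds for each $k$ separately.

## Appendix A. Details for Section 4

### Proof of Theorem 1

Let $Z_n\le2^n$ be the number of steps at depth $n$ of the tree, and put $a_n=\max_x\sup_\sigma\mathbb E^\sigma_x(Z_n)$.

**Case 1: $a_n<1$ for some $n$.** Put $D=2^n$. Choose $g>1$ with $a_ng^D<1$. Then choose $z>1$ with
$$z^D\big(1+a_ng^D(g-1)\big)\le g .$$
Let $T^{(l)}$ count the steps of depth less than $l\cdot n$. We show by induction on $l$ that $\mathbb E^\sigma_x(z^{T^{(l)}})\le g$ for all $x$ and $\sigma$. The case $l=0$ is trivial.

For $j\le Z_n$, let $Y_j$ be the value of $z^{T^{(l)}}$ on the subrun of the $j$-th step of depth $n$. For $Z_n<j\le D$, put $Y_j=1$. Then
$$z^{T^{(l+1)}}\le z^D\prod_{j\le D}Y_j=z^D\Big(1+\sum_{j\le D}(Y_j-1)\prod_{j'>j}Y_{j'}\Big).$$
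These subruns are disjoint and occur in order. Condition at their starting times, from the last to the first. By the induction hypothesis, the $j$-th summand has expectation at most $\mathbb P(Z_n\ge j)(g-1)g^D$. Summing over $j$ completes the induction.

Letting $l\to\infty$ gives $\mathbb E^\sigma_x(z^T)\le g$, which implies (a).

**Case 2: $a_n\ge1$ for all $n$.** Fix $K\ge1$. There is an $N\ge K$ with $a_{N-d}\le2a_N$ for all $0\le d\le K$. Otherwise every $a_N$ with $N\ge K$ would be less than half of one of its $K$ predecessors, forcing $a_N\to0$.

Choose an element and a scheduler with $A:=\mathbb E(Z_N)\ge a_N/2$. For a step $j$ of depth at most $K$, define
$$\omega_j=A^{-1}\,\mathbb E(\text{number of depth-}N\text{ steps in the subrun of }j\mid\mathcal F_j).$$
The restart property gives $\omega_j\le4$.

For $1\le k\le K$, let $\mathcal L$ be the set of steps $j\ge k$ whose parent is less than $k$. Put $\Omega=\sum_{j\in\mathcal L}\omega_j$. Every depth-$N$ step lies in the subrun of exactly one member of $\mathcal L$, and $\{j\in\mathcal L\}\in\mathcal F_j$. Hence $\mathbb E(\Omega)=1$.

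Let $j<j'$ belong to $\mathcal L$. Their last common ancestor is a call step $i<k$. Its right child comes after $j\ge k$, so that child belongs to $\mathcal L$ and equals $j'$. Therefore
$$\Omega^2\le4\Omega+8\sum_{i<\min(k,T)}\ \sum_{j\in\mathcal L\text{ below }i}\omega_j .$$
Given $\mathcal F_i$, the inner sum has expectation $\omega_i\le4$. Writing $m_k=\mathbb E(\min(T,k))$, we obtain $\mathbb E(\Omega^2)\le4+32m_k\le36m_k$.

Since $\Omega>0$ implies $T>k$, the Cauchy–Schwarz inequality gives
$$m_{k+1}-m_k=\mathbb P(T>k)\ge\frac1{36m_k}.$$
Thus $m_{k+1}^2\ge m_k^2+1/18$, and so $m_k\ge\sqrt{k/18}$ for all $k\le K$.

Finally, $\sum_{k\ge1}\min(T,k)k^{-3/2}\le4\sqrt T$. Hence $\mathbb E(\sqrt T)\ge(\ln K)/(4\sqrt{18})$. As $K$ is arbitrary, (1) yields both parts of (b). ∎

### Proof of Corollary 1

Put $\eta_k=\max_x\sup_\sigma\mathbb E^\sigma_x(H_k)$. This number is rational and can be computed by backward induction.

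We have $H_k\le(k+1)\mathbf 1_{T>k}$. So bounded termination implies $\eta_k\to0$, by Theorem 1 and (1).

Conversely, suppose $\eta_k<1$. After time $k$ the run consists of at most $H_k$ consecutive subruns. Hence $b_n=\max_x\sup_\sigma\mathbb E^\sigma_x(\min(T,n))$ satisfies $b_n\le k+\eta_kb_n$. It follows that $b_n\le k/(1-\eta_k)$ for all $n$. ∎

## Appendix B. Details for Section 5.1

### Proof of Lemma 2

For $0<z<1$, put $u=\max_x\sup_\sigma\mathbb E^\sigma_x(1-z^T)>0$. By Lemma 1, $u\to0$ as $z\to1$. Define
$$h^z_x(v)=\sup_\sigma\mathbb E^\sigma_x\Big(\frac{1-z^T}{u}+z^Tv(\mathrm{ret})\Big).$$
These functions are 1-Lipschitz in the maximum norm, and $\max_xh^z_x(0)=1$. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $z\to1$. Let $h_x$ be the limits. Then (H1) holds.

Since $\mathbb E^\sigma_x(z^T)\ge1-u$, we have $h^z_x(v)\ge h^z_x(0)+(1-u)\min v$. If $x$ is safe for $r$, we also have $h^z_x(v)\ge(1-u)v(r)$. These give (H2) and (H3).

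For a call, write $T=1+T_1+T_2$, where $T_1$ is the time spent in the callee. Then
$$\frac{1-z^T}u+z^Tv(\mathrm{ret})\ \ge\ z\Big[\frac{1-z^{T_1}}u+z^{T_1}\Big(\frac{1-z^{T_2}}u+z^{T_2}v(\mathrm{ret})\Big)\Big].$$
Combine nearly optimal schedulers for the callee and for each $\kappa(r)$. This gives $h^z_x(v)\ge z\,h^z_y\big((h^z_{\kappa(r)}(v))_r\big)$. The same argument gives the sampling and choice inequalities with a factor $z$. Passing to the limit proves (H4). ∎

### Proof of Lemma 3

Let $\tau_1$ be the first marked time, and let $\tau_{j+1}$ be the first marked time that is at least $\tau_j+\ell$. Missing times are $\infty$, and $M_\infty=\lim M_i$. Let $L'$ count the finite $\tau_j$. Then $L\le\ell L'$.

Fix $\eta>0$ and put $\beta=1+p\eta^2\delta^2/2$. On $\{\tau_j<\infty\}$, let $\tau'_j$ be the first time after $\tau_j$ at which $M\le M_{\tau_j}-\delta$, capped at $\tau_j+\ell$. The inequality $e^{-x}\ge1-x+\frac12x^2\mathbf 1_{x\le0}$ and optional sampling give
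$$\mathbb E\big(e^{-\eta(M_{\tau'_j}-M_{\tau_j})}\mid\mathcal F_{\tau_j}\big)\ge\beta .$$
By Jensen's inequality, $e^{-\eta M}$ does not decrease in conditional expectation from $\tau'_j$ to $\tau_{j+1}$, or from $0$ to $\tau_1$.

Hence $e^{-\eta M_{\tau_j}}\beta^{-\min(j-1,L')}$ has expectation at least $e^{-\eta}\ge1-\eta$ for every $j$. Taking $j=k+1$ yields
$$(1-\beta^{-k})\,\mathbb P(L'\ge k)\le\eta .$$
Choose $\eta=k^{-1/2}$. Then $\beta^k\ge1+p\delta^2/2$, and the claim follows. ∎

### Proof of Theorem 2

Say that a random variable $Y$ *has exponent* $\alpha\in(0,1)$ if $\mathbb P(Y>k)=O(k^{-\alpha})$, uniformly over initial elements and schedulers. We need one composition fact:

> (∗) If $N$ has exponent $\alpha$, and $Y_1,Y_2,\dots\ge0$ have exponent $\beta$ with a common constant, then $\sum_{j\le N}Y_j$ has exponent $\alpha\beta/3$.

Indeed, the sum exceeds $nm$ with probability $O(n^{-\alpha}+nm^{-\beta})$, by a union bound. Take $m=k^{2/3}$ and $n=m^{\beta/2}$. No independence is needed.

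We prove that if $W$ terminates a.s. from every element, then $T$ has an exponent depending only on $|X|$. We do this first for return-free programs and then for Boolean returns, each time by induction on $|X|$. Steps 1, 2 and 5 apply to both cases. Steps 3 and 4 are needed only for Boolean returns.

**Step 1: The supermartingale.** Take $h$ from Lemma 2. For words of continuations define
$$v_\varepsilon=0,\qquad v_{\kappa w}(r)=h_{\kappa(r)}(v_w).$$
If the configuration at time $i$ is $(x_i,w)$, put $v_i=v_w$ and $M_i=h_{x_i}(v_i)$. After termination put $M_i=0$.

By (H1), (H3) and (H4), $M$ is a nonnegative supermartingale under every scheduler, and $M_0\le1$. By construction,
$$M_{e_i}=v_i(r)\quad\text{if the subrun of }i\text{ returns }r.\tag{2}$$

Let $X_0=\{x:h_x(0)=0\}$. It is a proper subset of $X$ by (H1). A run from $X_0$ has $M_0=0$ and hence $M_i=0$ a.s. By (H2), all its top elements lie in $X_0$. So $X_0$, if nonempty, forms a smaller program, and the induction hypothesis applies to it.

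**Step 2: Three classes of steps.** Put $\delta=\frac12\min_{x\notin X_0}h_x(0)$. A step $i$ is

- *null* if $x_i\in X_0$;
- *calm* if it is not null, $M_i<\max v_i+\delta$, and $x_i$ is safe for a value that maximizes $v_i$;
- *loud* otherwise.

At every non-null step, (H2) gives $M_i\ge\min v_i+2\delta$. Hence
$$\max v_i-\min v_i>\delta\quad\text{at every calm step.}\tag{3}$$
In particular, return-free programs have no calm steps. With Boolean returns, $v_i$ has a unique maximizer $r$ at a calm step, and we call $(x_i,r)$ the *type* of that step.

By Lemma 1 there is a $p\in(0,1/2]$ with the following property. If an element is not safe for $r$, it returns the other value with probability at least $2p$ under every scheduler. Lemma 1 also gives an $\ell$ with $\mathbb P^\sigma_x(T>\ell)\le p$ for all $x$ and $\sigma$.

Let $i$ be loud. There are two cases.

- If $M_i\ge\max v_i+\delta$, then (2) gives $M_{e_i}\le M_i-\delta$ a.s.
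- Otherwise $v_i$ has a unique maximizer, and $x_i$ is not safe for it. With conditional probability at least $2p$, we then have $M_{e_i}=\min v_i\le M_i-2\delta$.

In both cases the drop happens within $\ell$ steps with conditional probability at least $p$. By Lemma 3, the number $L$ of loud steps has exponent $1/2$.

**Step 3: A return-free program.** Let $q^-_y$ and $q^+_y$ be the least and greatest probabilities that $y$ returns 1. We define a return-free program $B$ on the pairs $(x,r)$ with $x$ safe for $r$.

- If $x$ is a return, then $(x,r)$ returns.
- If $x$ is a sampling, then $(x,r)$ moves to $(y,r)$ with probability $\pi_x(y)$. Every $y$ in the support is safe for $r$.
- If $x$ is a choice, the scheduler selects $(y,r)$ with $y\in A_x$ safe for $r$. Such a $y$ exists.
- If $x$ is a call $(y,\kappa)$, the scheduler selects one of these options:
  - (O1) If $y$ is safe for $j$ and $\kappa(j)$ is safe for $r$, run $(y,j)$ and then $(\kappa(j),r)$.
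  - (O2) If both $\kappa(0)$ and $\kappa(1)$ are safe for $r$, select $q\in\{q^-_y,q^+_y\}$, draw $j$ with $\mathbb P(j=1)=q$, and run $(\kappa(j),r)$.

An option always exists. Indeed, since $x$ is safe for $r$,
$$\text{both }\kappa(0),\kappa(1)\text{ are safe for }r,\quad\text{or exactly one }\kappa(j)\text{ is, and }y\text{ is safe for }j.\tag{4}$$
With auxiliary elements for the options, $B$ has at most $10|X|$ elements.

Every scheduler of $B$ can be simulated in $W$. To simulate (O2), run $y$ under a scheduler attaining $q$; this subrun ends a.s. By induction on the run, every completed simulation of $(x,r)$ returns $r$. So the simulation of (O1) does resume at $\kappa(j)$.

An infinite run of $B$ gives an infinite run of $W$. Thus $B$ terminates a.s. from every element. By the return-free case, its termination time $T_B$ has some exponent $\beta$.

**Step 4: Domination of calm steps.** Call a calm step *inherited* if its parent is calm and it is not the right sibling of a loud step. The *family* of a calm step $i$ consists of $i$ and all descendants reached from it through inherited steps only. Let $N_i$ be its size.

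Fix $0<z<1$ and put $g_{x,r}=\inf_\sigma\mathbb E^\sigma_{(x,r)}(z^{T_B})\le z$. We claim that, for every calm step $i$ of type $(x,r)$,
$$\mathbb E(z^{N_i}\mid\mathcal F_i)\ge g_{x,r}.\tag{5}$$
We prove (5) by induction for families truncated after a given number of generations, and then take the limit. With zero generations it is trivial.

Every child of $i$, except the left child of a call, has the same vector $v_i$. If such a child is calm, its type therefore has second component $r$. A child that is not calm contributes a factor 1 to $z^{N_i}$.

*Return, sampling and choice.* For a return, the left side of (5) is $z$. For a sampling, it is at least $z\sum_y\pi_x(y)g_{y,r}$. For a choice, each selection gives either $z$, or at least $zg_{y,r}$ with $y$ safe for $r$. All these quantities are at least $g_{x,r}$.

For a call $(y,\kappa)$, we distinguish the class of the left child.

*The left child is loud.* Then $N_i=1$, and (5) holds.

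*The left child is calm, of type $(y,j)$.* Put $v'=v_{i+1}$. By (H3), (H4) and the calmness of $i$,
$$v'(j)\le M_{i+1}\le M_i<v_i(r)+\delta .$$
Applying (3) at step $i+1$ gives
$$h_{\kappa(1-j)}(v_i)=v'(1-j)<v'(j)-\delta<v_i(r).$$
By (H3), $\kappa(1-j)$ is not safe for $r$. So $\kappa(j)$ is safe for $r$ by (4), and the right child can be calm only if the callee returns $j$.

Condition first at the start of the right child and then at the start of the left child. This bounds the left side of (5) from below by $z\,g_{y,j}\,g_{\kappa(j),r}$, which is at least $g_{x,r}$ by (O1).

*The left child is null.* Suppose first that both continuations are safe for $r$. Let $q\in[q^-_y,q^+_y]$ be the conditional probability that the callee returns 1. The left side of (5) is at least
$$z\big(q\,g_{\kappa(1),r}+(1-q)\,g_{\kappa(0),r}\big).$$
This is at least $g_{x,r}$ by (O2) and linearity in $q$.

Otherwise, take $j$ as in (4). The right child can be calm only if the callee returns $j$. So the left side of (5) is at least $z\,g_{\kappa(j),r}\ge z\,g_{y,j}\,g_{\kappa(j),r}\ge g_{x,r}$, by (O1). This proves (5).

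Now take $z=1-1/k$ with $k\ge2$. Then $1-z^k\ge1/2$ and $1-z^{T_B}\le\min(1,T_B/k)$. Hence (5) gives
$$\mathbb P(N_i\ge k\mid\mathcal F_i)\le2(1-g_{x,r})=O(k^{-\beta}).$$

**Step 5: Counting.** Null steps have only null children. So a calm step that is not inherited is the root, a child of a loud step, or the right sibling of a loud step. There are at most $1+3L$ such steps. They occur at stopping times, and their families cover all calm steps.

By Steps 2 and 4 and (∗), the number $N$ of non-null steps has a positive exponent. In the return-free case, simply $N=L$.

The null steps form at most $1+2N$ maximal subruns. Each starts at a stopping time from an element of $X_0$. The induction hypothesis and (∗) now give an exponent for $T$.

Tracking the exponents gives $6^{-|X|}$ in the return-free case and $2^{-O(|X|^2)}$ in the Boolean case. ∎

## Appendix C. Details for Section 5.2

### Proof of Theorem 3

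A *round* consists of the first three statements of one call to `walk`. Every round ends a.s. Let $S$ be the number of pending calls to `walk`, including the one about to start. Initially $S=1$.

Given the history before a round, let $t$ be the probability that `probe` returns a nonzero value, and $e$ the probability that it returns 2. The round has three possible outcomes:

- with probability $e$, an exception ends the whole run;
- with probability $(1-t)/2$, $S$ decreases by 1;
- with probability $(1+t)/2-e$, $S$ increases by 1.

The run also ends when $S=0$.

If the scheduler always descends, `probe(0)` reaches recursion depth $k$ with probability $\rho_k=(k+1)4^{-k}$. Let $p_k$ be the probability that the scheduler stops at depth $k$. Then
$$t=\sum_kp_k,\qquad e=\sum_k4^{-k}p_k,\qquad\sum_{j\ge k}p_j\le\rho_k .$$
Consequently,
$$t-e\le\tfrac12\qquad\text{and}\qquad t\le\rho_k+4^ke\quad\text{for all }k\ge0.\tag{6}$$

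**Almost-sure termination.** Fix $n\ge6$ and put $\gamma=1/(128n)$. Consider the process $S^\gamma$, set to 0 after an exception. We claim that it is a supermartingale while $1\le S\le4^n$.

Put $x=1/S$. The binomial series gives
$$(1+x)^\gamma\le1+\gamma x,\qquad\tfrac12\big((1+x)^\gamma+(1-x)^\gamma\big)\le1-\gamma x^2/4 .$$
So one round multiplies the process, in expectation, by at most
$$t(1+\gamma x)+(1-t)(1-\gamma x^2/4)-e\ \le\ 1+2\gamma xt-e-\gamma x^2/4 .$$
Choose $k\ge0$ with $4^k\le1/(2\gamma x)<4^{k+1}$. Then $4^k\le64n\cdot4^n$, so $k+1\le2n$. By (6),
$$2\gamma xt-e\le2\gamma x\rho_k\le16\gamma^2x^2(k+1)\le\gamma x^2/4 .$$
This proves the claim.

From $S=2^n$, the value $4^n$ is therefore reached with probability at most $2^{-\gamma n}=2^{-1/128}$. Applying this to $n=6,12,24,\dots$ shows that $S$ is a.s. bounded.

By (6), each round raises an exception or decreases $S$ with probability at least $1/4$. So almost every run on which $S$ is bounded terminates.

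**The lower bound.** For $S\ge4$, let the scheduler stop at the largest depth $k$ with $\rho_k\ge4/S$. Then
$$4/S\le t\le16/S,\qquad e=t^2/(k+1).$$
Since $4^{-k-1}\le\rho_{k+1}<4/S$, we have $k+1\ge\frac12\ln S$ for large $S$. Thus $e\le32t/(S\ln S)$.

Let $f(S)=(\ln S)^{64}$, again set to 0 after an exception. Then $f'=64f/(S\ln S)$ and $f''\ge-f'/S$. The expected change of $f$ in one round is
$$\frac{f(S+1)+f(S-1)-2f(S)}2+t\,\frac{f(S+1)-f(S-1)}2-e\,f(S+1).$$
As $S\to\infty$, this is at least $\big(-\tfrac18+1-\tfrac12-o(1)\big)\,t\,f'(S)$. So it is nonnegative for all $S$ above some constant $S_0$.

Start from $S_0+1$, and stop at $S_0$, at a level $N>S_0+1$, or at an exception. Optional stopping gives
$$f(S_0+1)\le f(S_0)+f(N)\,\mathbb P(S\text{ reaches }N).$$
The value $S_0+1$ can be reached with positive probability, and reaching $N$ takes at least $N-1$ rounds. The bound on $\mathrm{tail}(k)$ follows. ∎

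## Appendix D. Details for Section 6

### Proof of Lemma 4

A deterministic queue machine starts in a state $q_1$ with one letter $a_1$ in its queue. In state $q$ it removes the front letter $a$, appends at most two letters, and moves to a state $\tau(q,a)$. Such machines simulate Turing machines by rotating the tape through the queue. So reachability of a given state is $\Sigma^0_1$-hard.

Pad each appended word with a new blank letter to exactly two letters $\omega_0(q,a)\,\omega_1(q,a)$. On a blank, let the machine keep its state and append two blanks. This preserves the set of visited states. Step $n$ now reads $a_n$ in state $q_n$ and appends $a_{2n}a_{2n+1}$.

Let $\Sigma$ consist of a fresh symbol $s_0$ and all triples (letter, state, bit). Define
$$\begin{aligned}
\lambda(s_0,\cdot)&=(a_1,q_1,1),\\
\lambda\big((\cdot,q,1),(a,\cdot,\cdot)\big)&=(\omega_0(q,a),\,q,\,0),\\
\lambda\big((\cdot,q,0),(a,\cdot,\cdot)\big)&=(\omega_1(q,a),\,\tau(q,a),\,1),
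\end{aligned}$$
with arbitrary values elsewhere. By induction, $s_{2n-1}=(a_{2n-1},q_n,1)$ and $s_{2n}=(a_{2n},q_n,0)$ for $n\ge1$. Let $F$ be the set of triples that contain the given state. ∎

### Proof of Lemma 5

Every function of the gadget makes at most one recursive call, with probability at most $1/2$. So expected times and payments are bounded over all schedulers.

For real $\theta$, let $1+U_i(\theta)$ be the supremum of $\mathbb E(\text{payment}+\theta\cdot\mathrm{ret})$ for $\mathtt{check}_i$. Each $U_i$ is finite and nondecreasing, and it grows at most linearly. Splitting on the first choice gives
$$U_i(\theta)=\max\Big\{u_i,\ \max_{(j,k)\to i}\Big[\frac{\theta-1}2+\frac18U_j(\theta-1)+\frac14U_k(\theta/2)\Big]\Big\}.\tag{7}$$

**The baseline.** Write $U=U_\top\ge0$. By (7) and monotonicity, $U(1)\le\max\{0,\frac38U(1)\}$. Hence $U(\theta)=0$ for $\theta\le1$, and
$$U(\theta)=\frac{\theta-1}2+\frac18U(\theta-1)+\frac14U(\theta/2)\qquad(\theta\ge1).\tag{8}$$
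By induction on $n$, the function $U$ is affine on each interval $[n,n+1]$. Also $U_i\le U$ for $i\in\Sigma$, because $\mathtt{check}_\top$ can imitate $\mathtt{check}_i$ while paying at least as much.

**Correct and incorrect symbols.** Let $\theta>0$ be a non-integer, let $n=\lfloor\theta\rfloor$, and let $\|\theta\|$ be the distance from $\theta$ to the nearest integer. We claim that, for $i\in\Sigma$,
$$U_i(\theta)=U(\theta)\ \text{ if }i=s_n,\qquad U_i(\theta)\le U(\theta)-\tfrac12\,8^{-n}\|\theta\|\ \text{ otherwise.}\tag{9}$$

We use induction on $n$. For $n=0$, stopping gives $U_{s_0}(\theta)=0$. For any other symbol, stopping gives $-1$, and expanding gives at most $(\theta-1)/2\le-\|\theta\|/2$.

Now let $n\ge1$. If $i=s_n$, expanding with $(s_{n-1},s_{\lfloor n/2\rfloor})$ attains (8).

Suppose that $i\ne s_n$. Stopping loses at least $U(\theta)\ge(\theta-1)/2\ge\|\theta\|/2$ against the baseline. Every rule $(j,k)\to i$ has $j\ne s_{n-1}$ or $k\ne s_{\lfloor n/2\rfloor}$. By induction, it loses at least
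$$\tfrac18\cdot\tfrac12\,8^{-(n-1)}\|\theta\|\qquad\text{or}\qquad\tfrac14\cdot\tfrac12\,8^{-\lfloor n/2\rfloor}\|\theta/2\|,$$
respectively. Both amounts suffice, since $\|\theta/2\|\ge\|\theta\|/2$ and $\lfloor n/2\rfloor\le n-1$. This proves (9).

**The bonus symbol.** By (7) and monotonicity, $U_\diamond(1/2)=1/8$. For $n\ge1$ we have $U(n+\frac12)\ge1/4$, so expanding beats stopping. Induction gives
$$U_\diamond(n+\tfrac12)=U(n+\tfrac12)+8^{-n-1}\qquad(n\ge0).$$
By (9), an incorrect symbol loses at least $2\cdot8^{-n-1}$ at $\theta=n+\frac12$, which exceeds this bonus.

Let $1+D(n)$ be the supremum of $\mathbb E(\text{payment}+(n+\frac12)\,\mathrm{ret})$ for `test`. We have shown:

- if $s_n\notin F$, then $D(n)=U(n+\frac12)$ in both versions;
- if $s_n\in F$, then $D(n)<U(n+\frac12)$ in version B and $D(n)>U(n+\frac12)$ in version A.

**Averaging.** Let $n$ be the number of statements `pay(r)` pending when `test` starts. Its distribution is
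$$\mu(n)=\frac7{19}\,2^{-n-1}+\frac{12}{19}\sum_{j=0}^n\frac34\,4^{-j}\,2^{-(n-j)-1}=\frac{25\cdot2^{-n}-9\cdot4^{-n}}{38}>0 .$$
The scheduler knows $n$ before its first choice. The result $r$ of `test` causes further payments totalling $(n+\frac12)r$. Therefore $V=1+\sum_n\mu(n)D(n)$.

It remains to show that $\sum_n\mu(n)U(n+\frac12)=10/19$. For $0<z<1$, put
$$G(z)=\sum_{n\ge0}U(n)z^n,\qquad J(z)=\sum_{n\ge0}U(n+\tfrac12)z^n .$$
Since $U$ is affine between integers and $U(0)=0$, we have $G(z)=\frac{2z}{1+z}J(z)$. Multiplying (8) at $\theta=n$ by $z^n$ and summing over $n\ge1$ gives
$$\Big(1-\frac z8\Big)G(z)=\frac{z^2}{2(1-z)^2}+\frac14\big(G(z^2)+zJ(z^2)\big).$$
At $z=1/2$ this reads $\frac58J(\frac12)=\frac12+\frac9{40}J(\frac14)$. Hence $25J(\frac12)-9J(\frac14)=20$. Dividing by 38 completes the proof. ∎

### Proof of Lemma 6

Call a recursive call to `main` a *tick*. If ticks are treated as skips, one activation of `main` is a run of the gadget. The supremum of its expected number of ticks is $m$.

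**Lower bounds.** Use one nearly optimal gadget scheduler independently in every activation. The activations then explore a Galton–Watson tree whose mean is arbitrarily close to $m$. If $m\ge1$, the expected size of this tree is unbounded over these schedulers. If $m>1$, some such tree is infinite with positive probability, and then so is the run.

**Upper bounds.** For a gadget configuration $\xi$, let $\phi(\xi)$ be the supremum of the expected number of future ticks, and $\psi(\xi)$ that of the expected number of future steps. Both are finite. Under every choice, the successor $\xi'$ satisfies
$$\phi(\xi)\ge\mathbb E\big(\mathbf 1_{\rm tick}+\phi(\xi')\big),\qquad\psi(\xi)\ge1+\mathbb E\big(\psi(\xi')\big).$$
A configuration of the closed program is a sequence of gadget configurations, one for each open activation. Activations ignore each other's results, so we can sum over them as in [1].

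Suppose $m<1$, and put $K=\psi(\mathtt{main})/(1-m)$. A new activation contributes $\psi(\mathtt{main})+Km=K$ to the sum of $\psi+K\phi$. So this sum decreases by at least 1 in expectation at every step, and termination is bounded.

Suppose $m=1$. Then the sum $\Phi$ of the values of $\phi$ is a nonnegative supermartingale, so it converges a.s. Gadget runs are a.s. finite, so almost every infinite run starts infinitely many activations.

Each activation ends without a tick with conditional probability at least $\mu(0)/8$. Indeed, when $n=0$, it suffices that the first call to some $\mathtt{check}_i$ returns 0 without a tick. This has probability at least $1-\frac{19}{29}\cdot\frac98>\frac18$ if that call stops, and at least $\frac18$ if it expands.

An activation without a tick lowers $\Phi$ by exactly 1 between its start and its end. By Lévy's Borel–Cantelli lemma, this happens infinitely often on almost every infinite run, which contradicts convergence. Hence infinite runs have probability 0. ∎
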